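# Convergence of Majorization-Minimization for Unconstrained Vector Optimization Problems: A Multiplier-Free Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the unified convergence result of Chen, Liu, Tang and Yang for majorization-minimization in vector optimization problems (VOPs). The result has three parts: stationarity of accumulation points, convergence to a weakly efficient solution with an $\mathcal O(1/k)$ merit bound, and linear convergence to an efficient solution. We derive each part directly from one inequality, obtained by comparing the new iterate with points on a line segment. No minimax theorem, multiplier or first-order optimality condition is needed. The constants are unchanged, and two of the three standing assumptions of the original analysis are removed. In particular, the base of the dual cone may change arbitrarily between iterations.

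## 1. Introduction

Consider the problem

$$
\min{}_K\ F(x),\tag{VOP}
$$

where $F:\mathbb R^n\to\mathbb R^m$ is differentiable and $K\subset\mathbb R^m$ is a pointed closed convex cone with $\operatorname{int}(K)\ne\emptyset$. We write $y\preceq_K y'$ for $y'-y\in K$, and $y\prec_K y'$ for $y'-y\in\operatorname{int}(K)$.

Steepest descent for (VOP) was studied by Fliege and Svaiter (2000) when $K=\mathbb R^m_+$, and by Graña Drummond and Svaiter (2005) for general cones. Rates for this and related methods were obtained by Fliege et al. (2019), Tanabe et al. (2023a) and Chen et al. (2022, 2023). Extending the scalar theory of Mairal (2015), Chen, Liu, Tang and Yang (2024), cited below as CLTY, placed a range of first-order methods in a single majorization-minimization scheme. Their main result is its convergence analysis (CLTY, Theorems 3.1–3.3), from which they deduce rates for the individual methods.

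The rate proofs known to us first choose a multiplier for each subproblem and then apply a scalar argument to the resulting weighted objective. CLTY obtain the multiplier from the minimax theorem of Sion (1958), and Tanabe et al. (2023a) use the Karush–Kuhn–Tucker (KKT) conditions. Multipliers also appear in the recent analyses of Jiang (2026, Lemma 4) and Nguyen (2026, Proposition 5.6). Since the weighted objective changes at every step, further work is needed to combine the estimates. In CLTY, stationarity also requires a separate argument with two additional assumptions. This suggests the following question:

$$
\textit{Does the whole analysis follow from one estimate that involves no multiplier?}\tag{Q}
$$

We show that it does. Our contributions are as follows.

(i) Let $\boldsymbol\mu$ be the strong convexity vector of the surrogate, let $\boldsymbol\ell$ control its approximation error, and suppose that $\boldsymbol\ell\preceq_Kq\boldsymbol\mu$. We prove from the definitions that

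$$
F(x)+\delta\boldsymbol\mu\preceq_KF(x^{k+1})
\quad\Longrightarrow\quad
\|x^{k+1}-x\|^2+2\delta\le q\|x^k-x\|^2 .
$$

(ii) We obtain each of the three theorems of CLTY, independently of the other two, by choosing $x$ and $\delta$ in this implication.

(iii) The proofs do not use Assumption 3.1(ii) of CLTY, which bounds the bases uniformly. Nor do they use Assumption 3.1(iii), which postulates that vanishing subproblem values force stationarity.

Several ingredients have precedents. For $m=1$, the implication above and its summation are in Mairal (2015, Lemma 2.3 and Proposition 2.8). Fejér monotonicity with respect to points that dominate all iterates is a standard device (Graña Drummond and Svaiter, 2005; Bonnel et al., 2005). Measuring a vector gap along an interior direction underlies the scalarization of Gerth and Weidner (1990), which Bento et al. (2015) combined with subgradient conditions to analyze a proximal method. Tanabe et al. (2023b) and Nguyen (2026) work directly with the smallest componentwise gap, which they estimate through multipliers. The former also compare points on a segment to characterize fixed points (Tanabe et al., 2023b, Proposition 4.1). What we add is that such a comparison yields the entire analysis for general cones, surrogates and bases.

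Section 2 fixes the notation. Section 3 recalls the scheme and proves the three theorems. Section 4 recovers the condition-number rate for quadratic surrogates, and Section 5 concludes.

## 2. Preliminaries

The norm $\|\cdot\|$ is Euclidean, $JF$ is the Jacobian of $F$, and

$$
\mathcal L_F(z):=\{x:F(x)\preceq_KF(z)\}.
$$

Let $K^*:=\{c:\langle c,y\rangle\ge0\text{ for all }y\in K\}$. A *base* of $K^*$ is a compact convex set $C$ with $0\notin C$ and $\operatorname{cone}(C)=K^*$. Every base satisfies

$$
y\preceq_Ky'\iff\langle c,y\rangle\le\langle c,y'\rangle\quad\text{for all }c\in C,\tag{1}
$$

$$
\langle c,y\rangle>0\quad\text{for all }c\in C,\ y\in\operatorname{int}(K).\tag{2}
$$

Relation (1) is the identity $K=K^{**}$ for closed convex cones (Rockafellar, 1970, Theorem 14.1). Relation (2) holds because $y-\varepsilon c\in K$ for small $\varepsilon>0$. CLTY start from the same two facts, and we need no other result from convex analysis for the convergence proofs.

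### 2.1. Vector optimization

**Definition 2.1.** A point $x^*\in\mathbb R^n$ is

- *efficient* if $F(x)\preceq_KF(x^*)$ implies $F(x)=F(x^*)$;
- *weakly efficient* if no $x$ satisfies $F(x)\prec_KF(x^*)$;
- *$K$-stationary* if no $d$ satisfies $JF(x^*)d\prec_K0$.

### 2.2. Strong convexity and smoothness

**Definition 2.2.** A map $G:\mathbb R^n\to\mathbb R^m$ is *strongly $K$-convex with* $\boldsymbol\mu\in K$ if, for all $x,y$ and $t\in[0,1]$,

$$
G(y+t(x-y))\preceq_KG(y)+t\Big(G(x)-G(y)-\frac{1-t}{2}\|x-y\|^2\boldsymbol\mu\Big).\tag{3}
$$

A differentiable map $G$ is *$K$-smooth with* $\boldsymbol\ell\in K$ if, for all $x,y$,

$$
G(x)\preceq_KG(y)+JG(y)(x-y)+\tfrac12\|x-y\|^2\boldsymbol\ell .
$$

CLTY additionally require the vectors $\boldsymbol\mu$ and $\boldsymbol\ell$ to be extremal. We do not.

For $\boldsymbol\ell\in K$ and $\boldsymbol\mu\in\operatorname{int}(K)$, put

$$
q(\boldsymbol\ell,\boldsymbol\mu):=\max_{c\in C}\frac{\langle c,\boldsymbol\ell\rangle}{\langle c,\boldsymbol\mu\rangle}\ge0.\tag{4}
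$$

The quotient is invariant under positive scaling of $c$, so all bases give the same number. By (1), $\boldsymbol\ell\preceq_Kq(\boldsymbol\ell,\boldsymbol\mu)\boldsymbol\mu$. By (2), $q(\boldsymbol\ell,\boldsymbol\mu)<1$ whenever $\boldsymbol\ell\prec_K\boldsymbol\mu$.

## 3. Majorization-minimization with first-order surrogates for VOPs

### 3.1. The scheme and its one-step estimate

> **Algorithm 1** (majorization-minimization scheme of CLTY).
> Given $x^0\in\mathbb R^n$, repeat for $k=0,1,\dots$:
>
> 1. Select a surrogate $G_k$ of $F(\cdot)-F(x^k)$ and a base $C_k$ of $K^*$.
> 2. Set $x^{k+1}:=\arg\min_{x\in\mathbb R^n}\max_{c\in C_k}\langle c,G_k(x)\rangle$.
> 3. Stop if $x^{k+1}=x^k$.

**Definition 3.1.** Let $\boldsymbol\ell\in K$ and $\boldsymbol\mu\in\operatorname{int}(K)$. We write $G_k\in\mathcal S_{\boldsymbol\ell,\boldsymbol\mu}(F,x^k)$ if $G_k$ is strongly $K$-convex with $\boldsymbol\mu$, $G_k(x^k)=0$, and

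$$
G_k(x)\preceq_KF(x)-F(x^k)+\tfrac12\|x^k-x\|^2\boldsymbol\ell\quad\text{for all }x,\tag{5}
$$

$$
F(x^{k+1})-F(x^k)\preceq_KG_k(x^{k+1}).\tag{6}
$$

The point $x^{k+1}$ is well defined, since the objective in Step 2 is finite and strongly convex with modulus $\min_{c\in C_k}\langle c,\boldsymbol\mu\rangle>0$.

**Remark 3.1.** This class contains the class of the same name in CLTY. Besides strong convexity and (6), they require $H_k:=G_k-F+F(x^k)$ to be $K$-smooth with $\boldsymbol\ell$, with $H_k(x^k)=0$ and $JH_k(x^k)=0$. Then $G_k(x^k)=0$, and the smoothness inequality for $H_k$ at $y=x^k$ is exactly (5).

The following lemma concerns a single iteration.

**Lemma 3.1.** *Let $G_k\in\mathcal S_{\boldsymbol\ell,\boldsymbol\mu}(F,x^k)$, and let $q\geq0$ satisfy $\boldsymbol\ell\preceq_Kq\boldsymbol\mu$. Then:*

*(i) $F(x^{k+1})\preceq_KF(x^k)$;*

*(ii) if $x\in\mathbb R^n$ and $\delta\ge0$ satisfy $F(x)+\delta\boldsymbol\mu\preceq_KF(x^{k+1})$, then*

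$$
\|x^{k+1}-x\|^2+2\delta\le q\|x^k-x\|^2.\tag{7}
$$

*Proof.* (i) Since $G_k(x^k)=0$, the optimal value in Step 2 is at most $0$. Hence $G_k(x^{k+1})\preceq_K0$ by (1), and (6) gives the claim.

(ii) By (5), (6) and the hypotheses,

$$
G_k(x)-G_k(x^{k+1})
\preceq_KF(x)-F(x^{k+1})+\tfrac12\|x^k-x\|^2\boldsymbol\ell
\preceq_K\Big(\frac q2\|x^k-x\|^2-\delta\Big)\boldsymbol\mu .
$$

Let $t\in(0,1)$ and $z:=x^{k+1}+t(x-x^{k+1})$. Inserting this bound in (3) gives

$$
G_k(z)\preceq_KG_k(x^{k+1})+\frac t2\Big[q\|x^k-x\|^2-2\delta-(1-t)\|x^{k+1}-x\|^2\Big]\boldsymbol\mu .
$$

If the bracket were negative, (1) and (2) would give $\langle c,G_k(z)\rangle<\langle c,G_k(x^{k+1})\rangle$ for every $c$ in the compact set $C_k$. This contradicts the minimality of $x^{k+1}$. So the bracket is nonnegative, and letting $t\downarrow0$ yields (7). ∎

### 3.2. Convergence analysis

In this subsection, $\{x^k\}$ is generated by Algorithm 1 with **arbitrary** bases $C_k$ and with $G_k\in\mathcal S_{\boldsymbol\ell,\boldsymbol\mu}(F,x^k)$ for all $k$. We set $q:=q(\boldsymbol\ell,\boldsymbol\mu)$. If the algorithm stops, we continue the sequence by reusing the last surrogate and base, so the results also cover finite termination.

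By Lemma 3.1(i), the continuity of $F$ and the closedness of $K$, every accumulation point $x^*$ satisfies

$$
F(x^*)\preceq_KF(x^k)\quad\text{for all }k\ge0.\tag{8}
$$

#### 3.2.1. Global convergence

We first apply (7) to points along a descent direction.

**Theorem 3.1.** *If $\mathcal L_F(x^0)$ is bounded, then $\{x^k\}$ has an accumulation point. Every accumulation point of $\{x^k\}$ is $K$-stationary.*

*Proof.* The iterates lie in $\mathcal L_F(x^0)$, which proves the first claim.

Suppose that $JF(x^*)d\prec_K0$ at an accumulation point $x^*$. After multiplying $d$ by a large constant, we have $JF(x^*)d\prec_K-\boldsymbol\mu$. For all small $t>0$, differentiability and (8) then give

$$
F(x^*+td)+t\boldsymbol\mu\preceq_KF(x^*)\preceq_KF(x^{k+1})\quad\text{for all }k .
$$

By (7), $2t\le q\|x^k-x^*-td\|^2$. Along a subsequence converging to $x^*$, this becomes $2t\le qt^2\|d\|^2$, which is false for small $t$. ∎

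#### 3.2.2. Strong convergence

When $q=1$, inequality (7) telescopes.

**Theorem 3.2.** *Suppose that $\boldsymbol\ell=\boldsymbol\mu$ and that $\mathcal L_F(x^0)$ has finite diameter $R$. Then:*

*(i) $\{x^k\}$ converges to a weakly efficient solution $x^*$ of (VOP);*

*(ii) for every base $\tilde C$ and every $k\ge1$,*

$$
u_0(x^k):=\sup_{x\in\mathbb R^n}\min_{c\in\tilde C}\langle c,F(x^k)-F(x)\rangle\le\frac{\ell_{\max}R^2}{2k},
\qquad\ell_{\max}:=\max_{c\in\tilde C}\langle c,\boldsymbol\ell\rangle .
$$

*Proof.* Let $\delta\ge0$. If $F(x)+\delta\boldsymbol\mu\preceq_KF(x^k)$, then by Lemma 3.1(i) inequality (7) applies at each of the iterations $0,\dots,k-1$. Summing with $q=1$ shows that

$$
F(x)+\delta\boldsymbol\mu\preceq_KF(x^k)\quad\Longrightarrow\quad2k\delta\le\|x^0-x\|^2.\tag{9}
$$

(i) The bounded sequence $\{x^k\}$ has an accumulation point $x^*$. By (8), and (7) with $\delta=0$, the distances $\|x^k-x^*\|$ are nonincreasing. Hence $x^k\to x^*$. If $F(x)\prec_KF(x^*)$, then $F(x)+\delta\boldsymbol\mu\preceq_KF(x^*)\preceq_KF(x^k)$ for some $\delta>0$ and all $k$. This contradicts (9) for large $k$.

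(ii) Fix $x$ and put $\delta:=\ell_{\max}^{-1}\min_{c\in\tilde C}\langle c,F(x^k)-F(x)\rangle$. We must show that $\delta\le R^2/(2k)$, and may assume $\delta>0$. For every $c\in\tilde C$,

$$
\langle c,\delta\boldsymbol\mu\rangle\le\delta\ell_{\max}\le\langle c,F(x^k)-F(x)\rangle .
$$

Thus $F(x)+\delta\boldsymbol\mu\preceq_KF(x^k)$ by (1). In particular $x\in\mathcal L_F(x^0)$, and (9) gives $2k\delta\le R^2$. ∎

#### 3.2.3. Linear convergence

When $q<1$, inequality (7) is a contraction, and no hypothesis on the level set is needed.

**Theorem 3.3.** *Suppose that $\boldsymbol\ell\prec_K\boldsymbol\mu$. Then:*

*(i) $\{x^k\}$ converges to an efficient solution $x^*$ of (VOP);*

*(ii) for every $k\ge0$,*

$$
\|x^{k+1}-x^*\|\le\sqrt{\max_{c\in C_k}\frac{\langle c,\boldsymbol\ell\rangle}{\langle c,\boldsymbol\mu\rangle}}\;\|x^k-x^*\| .
$$

*Proof.* By (4), the factor in (ii) equals $\sqrt q<1$. With $\delta=0$, inequality (7) reads

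$$
\|x^{k+1}-x\|\le\sqrt q\,\|x^k-x\|\quad\text{for all }x\in\mathcal L_F(x^{k+1}).\tag{10}
$$

Taking $k=0$ and $x=x^j$ with $j\ge1$, we get $\|x^0-x^j\|\le\|x^0-x^1\|+\sqrt q\,\|x^0-x^j\|$. So the sequence is bounded and has an accumulation point $x^*$.

By (8), any $x$ with $F(x)\preceq_KF(x^*)$ satisfies (10) for all $k$, and is therefore the limit of $\{x^k\}$. The choice $x=x^*$ proves convergence and (ii). Since limits are unique, $x^*$ is the only such $x$, so it is efficient. ∎

**Remark 3.2.** The last proof uses only Lemma 3.1(i) and (10). It therefore gives convergence to an efficient solution, with factor $\sqrt q$, also when the parameters vary: it suffices that $G_k\in\mathcal S_{\boldsymbol\ell_k,\boldsymbol\mu_k}(F,x^k)$ and $\boldsymbol\ell_k\preceq_Kq\boldsymbol\mu_k$ for a fixed $q\in[0,1)$.

### 3.3. Comparison with the original analysis

**Remark 3.3 (statements).** Theorems 3.1–3.3 contain the theorems with the same numbers in CLTY. We have corrected two evident misprints: their Theorem 3.1 says "non-stationary" where its proof concludes $K$-stationarity, and their definition of $R$ omits the supremum.

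Their Assumption 3.1(ii)–(iii) has been dropped. For example, with $K=\mathbb R^2_+$, the unbounded family $C_k=\operatorname{conv}\{(1,0),(0,k+1)\}$ is excluded there and allowed here. We also omit the convexity hypotheses on $F$, which CLTY already observe to be implied by the conditions on $\boldsymbol\ell$ and $\boldsymbol\mu$.

**Remark 3.4 (proofs).** A multiplier is a single functional that serves all comparison points $x$ at once. The theorems need only one comparison point at a time, and for that the minimality of $x^{k+1}$ on a segment is enough. Moreover, measuring the gap in multiples of $\boldsymbol\mu$ removes the base and all iteration-dependent weights from (7). The resulting changes are as follows.

| Step | CLTY | Present proof |
|---|---|---|
| One-step estimate | Sion's theorem and a first-order condition at the saddle point | Comparison along a segment |
| Stationarity | Summation of subproblem values, two auxiliary bases, Assumption 3.1(iii) | (7) at $x=x^*+td$ |
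| $\mathcal O(1/k)$ bound | Averaged multipliers, a maximizer for $u_0$, a sign argument for the varying weights | Sum of (7) with constant $\delta$ |
| Weak efficiency | Stationarity and its characterization for convex maps | $k\to\infty$ in (9) |
| Efficiency | Reduction to the convex case and strong convexity of $F$ | Uniqueness of limits |

## 4. First-order methods for VOPs with quadratic surrogates

The principal application in CLTY is a linear rate governed by a condition number. To recover it, let $v_k\in\operatorname{int}(K)$ and take

$$
G_k(x):=JF(x^k)(x-x^k)+\tfrac12\|x-x^k\|^2v_k.\tag{11}
$$

**Proposition 4.1.** *Let $F$ be strongly $K$-convex with $\boldsymbol\sigma\in\operatorname{int}(K)$, and let $\kappa\ge1$. Run Algorithm 1 with arbitrary bases and the surrogates (11). If (6) holds and $v_k\preceq_K\kappa\boldsymbol\sigma$ for all $k$, then $\{x^k\}$ converges to an efficient solution $x^*$, and*

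$$
\|x^{k+1}-x^*\|\le\sqrt{1-1/\kappa}\,\|x^k-x^*\|\quad\text{for all }k\ge0 .
$$

*Proof.* Apply (3) to $F$ with $y=x^k$, subtract $F(x^k)$, divide by $t$ and let $t\downarrow0$. This gives

$$
JF(x^k)(x-x^k)\preceq_KF(x)-F(x^k)-\tfrac12\|x-x^k\|^2\boldsymbol\sigma .
$$

Put $q:=1-1/\kappa$. Since $v_k-\boldsymbol\sigma\preceq_Kqv_k$, condition (5) holds with $\boldsymbol\ell_k=qv_k$. Also, $G_k$ vanishes at $x^k$ and is strongly $K$-convex with $\boldsymbol\mu_k=v_k$. Remark 3.2 now applies. ∎

**Remark 4.1.** Suppose in addition that $F$ is $K$-smooth with $\boldsymbol b$. Then $\boldsymbol\sigma\preceq_K\boldsymbol b$, and (6) holds whenever $\boldsymbol b\preceq_Kv_k$.

- Let $e\in\operatorname{int}(K)$ and $C_e:=\{c\in K^*:\langle c,e\rangle=1\}$. The choice $C_k=C_e$ and $v_k=Le$, with $\boldsymbol b\preceq_KLe$, is steepest descent. Taking $\kappa=L/\min_{c\in C_e}\langle c,\boldsymbol\sigma\rangle$ gives Lemma 4.1 of CLTY.
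- The choice $v_k=\boldsymbol b$ allows $\kappa=q(\boldsymbol b,\boldsymbol\sigma)$, which is their condition number $\kappa_{F,\preceq_K}$. This gives the improved rate of their Lemmas 4.2 and 4.3.

## 5. Conclusions

The global, strong and linear convergence theorems for vector majorization-minimization all follow from inequality (7), with their original constants and fewer assumptions. The proof uses only two properties of the subproblem solution: $G_k(x^{k+1})\preceq_K0$, and no $z$ satisfies $G_k(z)\prec_KG_k(x^{k+1})$. The base $C_k$ merely selects a point with these properties, which explains why no uniform control of the bases is required.
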